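\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Classification of Scale-Invariant Exactness Conditions\\ for SDP Relaxations of Sparse QCQPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask which conditions, besides convexity and sign-pattern conditions, make the semidefinite programming (SDP) relaxation of a quadratically constrained quadratic program (QCQP) exact for any number of constraints and any right-hand side. These two conditions, which Kojima, Kim and Arima recently combined along block-clique graphs, are imposed on each data matrix separately and do not depend on the units of the variables. We determine all exactness conditions with these two properties that allow a ball constraint and a normalization $x_t^2=1$ and have a connected sparsity graph. Every aggregate sign pattern, balanced or not, has a unique weakest such condition: each quadratic form must be nonnegative on an explicit union of faces of orthants, determined by the signs of paths from node $t$. If two diagonal entries are fixed and the graph has no cut node, the sign-pattern condition is necessary. On block-clique graphs, every condition is assembled from three local classes: the convex class, the sign-pattern class, and a further class whose directions of negative curvature are confined to two opposite orthants. The weakest condition can be tested in polynomial time on block-clique graphs, and testing it is coNP-hard in general.
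\end{abstract}

\noindent
{\bf Key words.} Nonconvex quadratic optimization, exact SDP relaxation, signed graph, diagonal scaling, copositivity, block-clique graph.

\medskip
\noindent
{\bf AMS Classification.} 90C20, 90C22, 90C26, 05C22.

\section{Introduction}

A quadratically constrained quadratic program (QCQP) is NP-hard in general, but it reduces to a convex problem when its semidefinite programming (SDP) relaxation has an optimal solution of rank at most one. The relaxation is then called exact. Conditions for exactness are most useful when they can be read from the data before any SDP is solved.

Two such conditions allow any number of inequality constraints and any right-hand side. The first is convexity \cite{BN}, which places no restriction on the signs of the coefficients. The second is the sign-pattern condition of Kim and Kojima \cite{KK} and Sojoudi and Lavaei \cite{SL}, which places no restriction on curvature. Other results limit the number of constraints \cite{Pataki}, or examine the data matrices jointly through the Lagrange multipliers of a given instance \cite{AFKY1,AFKY2,BY,WK1,WK2}.

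Kojima, Kim and Arima \cite{KKA}, extending their work on separable problems \cite{KKAsep}, showed that exactness of a sparse QCQP can be certified clique by clique. On a block-clique graph, each clique carries a local sub-SDP in which some diagonal entries are fixed at unknown values. They use convex sub-QCQPs when at most one entry is fixed, and sign-pattern sub-QCQPs when any number is fixed. They observe that the convex argument breaks down for two fixed entries \cite[Remark~4.2]{KKA}, and they call for further local classes.

These two classes, and all their combinations, have two features in common. Each is described by a set to which every data matrix must belong, and this set is unchanged when the variables are multiplied by positive constants. We call such a set a \emph{scale-invariant class} (Section~\ref{sec:classes}). This paper answers the following question.
\begin{quote}
\emph{Is every scale-invariant class with exact SDP relaxations obtained by joining convex and sign-pattern classes at single nodes? If not, what is missing?}
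\end{quote}
We consider classes that have a connected sparsity graph and allow one diagonal entry $X_{tt}$ to be fixed. The latter is needed both to represent linear terms and to join the class to another one.

The main result, Theorem~\ref{thm:main}, is a complete classification. The signs of the off-diagonal coefficients are recorded in a signed graph $\Sigma$. For every connected $\Sigma$ and every node $t$, we define an explicit cone $\MC(\Sigma,t)$, and we prove that a class with these data is exact if and only if it is contained in $\MC(\Sigma,t)$. The cone specifies how much convexity the sign pattern needs. It requires none when $\Sigma$ is balanced, full convexity when all signs are free, and nonnegativity on certain faces of orthants in between.

Three consequences follow for the framework of \cite{KKA}. First, $\MC(\Sigma,t)$ always consists of a sign-pattern core with branches attached at single nodes, and only diagonal entries in the core can be fixed. Thus no scale-invariant form of convexity can replace the sign-pattern condition when two entries are fixed in a graph without cut nodes. Second, the answer to the question is negative, but on block-clique graphs only one family of local classes is missing. Its simplest member consists of the functions $y^TMy+2a^Ty$ with $a\le0$ for which $y^TMy<0$ occurs only if $y>0$ or $y<0$. These functions need not be convex, and the off-diagonal entries of $M$ may have either sign. Third, membership in $\MC(\Sigma,t)$ is decidable in polynomial time on block-clique graphs and is coNP-hard on general graphs.

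Several ingredients come from earlier work. Deriving exactness from a dual slack matrix of nullity one, after a perturbation, is the method of \cite{AFKY1,AFKY2,BY}. A related equivalence, between simple extreme eigenvalues and stable convexity of joint numerical ranges, appears in \cite{GJK}. The closest combinatorial result is due to Arav, Hall, Li and van der Holst \cite{AHLH}: all positive semidefinite matrices with a given signed graph have nullity at most one if and only if the graph is connected and balanced. Their matrices have free diagonals, which corresponds here to fixing \emph{every} diagonal entry. The present paper treats the case where only one entry need be fixed, so that curvature can compensate for an unbalanced pattern.

Section~\ref{sec:prelim} introduces scale-invariant classes and their signed graphs. Section~\ref{sec:main} proves the classification, and Section~\ref{sec:local} derives the three consequences. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} closes with open problems.

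\section{QCQP, SDP relaxation, and scale-invariant classes}
\label{sec:prelim}

Let $N=\{1,\ldots,n\}$. We write $\Sym^n$ for the real symmetric $n\times n$ matrices, $\Sym^n_+$ for the positive semidefinite ones, and $\inprod{A}{X}=\tr(AX)$. The identity matrix is $I$, the $i$th unit vector is $e_i$, and $E_{ii}=e_ie_i^T$. For $C\subseteq N$, the principal submatrix and subvector indexed by $C$ are $A^C$ and $x^C$. The matrix $A[C]\in\Sym^n$ agrees with $A$ on $C\times C$ and is zero elsewhere. Inequalities between vectors are componentwise.

\subsection{QCQP and its SDP relaxation}

For $A_0,\ldots,A_m\in\Sym^n$ and $b\in\Real^m$, the QCQP
\[
\inf\{x^TA_0x : x\in\Real^n,\ x^TA_kx\le b_k\ (k=1,\ldots,m)\}
\]
has the SDP relaxation
\begin{equation}\label{eq:SDP}
\inf\{\inprod{A_0}{X} : X\in\Sym^n_+,\ \inprod{A_k}{X}\le b_k\ (k=1,\ldots,m)\}.
\end{equation}
The local sub-SDPs of \cite[Section~4]{KKA} also fix the diagonal on a set $T\subseteq N$:
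\begin{equation}\label{eq:subSDP}
\inf\{\inprod{A_0}{X} : X\in\Sym^n_+,\ \inprod{A_k}{X}\le b_k\ (k=1,\ldots,m),\ X_{ii}=U_{ii}\ (i\in T)\}.
\end{equation}
The case $T=\{t\}$, $U_{tt}=1$ is the usual relaxation of a QCQP with linear terms.

As in \cite{KKA}, an SDP is \emph{exact} if it either has no optimal solution or has one of rank at most one. We call a set $\KC\subseteq\Sym^n$ \emph{$T$-exact} if \eqref{eq:subSDP} is exact for all $m$, all $A_0,\ldots,A_m\in\KC$ and all parameters $b$ and $U$. When $T=\emptyset$ we simply call $\KC$ \emph{exact}.

\begin{lemma}\label{lem:dom}
Let $I\in\KC\subseteq\Sym^n$. Then $\KC$ is $T$-exact if and only if, for every $X\in\Sym^n_+$, there is an $x\in\Real^n$ such that
\begin{equation}\label{eq:dom}
x_i^2=X_{ii}\ (i\in T),\qquad x^TAx\le\inprod{A}{X}\ (A\in\KC).
\end{equation}
\end{lemma}
\begin{proof}
If $X$ is optimal for \eqref{eq:subSDP} and $x$ satisfies \eqref{eq:dom}, then $xx^T$ is optimal. Conversely, let $\KC$ be $T$-exact, and fix $X\in\Sym^n_+$ and $A_1,\ldots,A_m\in\KC$. Put $A_0=I$, $b_k=\inprod{A_k}{X}$ and $U=X$. Then \eqref{eq:subSDP} attains its infimum, so it has an optimal solution $xx^T$, and $\|x\|^2\le\tr X$. Hence every finite subsystem of \eqref{eq:dom} has a solution in a fixed compact ball, and so does the whole system.
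\end{proof}

\subsection{Scale-invariant classes}
\label{sec:classes}

A \emph{scale-invariant class}, or briefly a \emph{class}, is a set $\KC\subseteq\Sym^n$ satisfying the following conditions.
\begin{description}
\item[(A)] $\KC$ is a closed convex cone containing $I$.
\item[(B)] $DAD\in\KC$ for every $A\in\KC$ and every diagonal $D$ with positive diagonal.
\end{description}
The requirement $I\in\KC$ says that a ball constraint is allowed. Closedness and convexity are no restriction, because by Lemma~\ref{lem:dom} an exact set containing $I$ generates an exact closed convex cone (compare \cite[Theorem~4.8]{KKA}).

A node $t$ is a \emph{terminal} of $\KC$ if $\pm E_{tt}\in\KC$. The convex class $\{A:A^{N\setminus\{t\}}\succeq0\}$ has the single terminal $t$. In the class of matrices with nonpositive off-diagonal entries, every node is a terminal. By Lemma~\ref{lem:dom}, a class $\KC$ is $T$-exact if and only if the class
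\begin{equation}\label{eq:KT}
\KC_T=\mbox{the closure of }\ \KC+\mathrm{span}\{E_{ii}:i\in T\}
\end{equation}
is exact. Thus fixing a diagonal entry amounts to making its node a terminal.

\subsection{Aggregate sign pattern}

A \emph{signed graph} $\Sigma$ on $N$ is a set of edges $(ij,s)$, where $ij$ is an unordered pair of distinct nodes and $s\in\{1,-1\}$. A pair carrying both signs is a \emph{double edge}, and it counts as a cycle of length two. A path has distinct nodes and uses one signed edge at each step. The sign $s(P)$ of a path or cycle $P$ is the product of the signs of its edges.

The graph is \emph{balanced} if all its cycles are positive. In that case any two paths with the same ends have the same sign \cite{Harary}. Adjacency, connectivity, cut nodes and blocks (maximal connected subgraphs with no cut node of their own) refer to the underlying simple graph. That graph is a \emph{block-clique graph} if all its blocks are complete.

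The \emph{aggregate sign pattern} of a set $\KC\subseteq\Sym^n$ is the signed graph
\[
\Sigma(\KC)=\{(ij,s): i\ne j,\ sA_{ij}<0\ \mbox{for some }A\in\KC\}.
\]
A positive edge thus records a negative coefficient, which favors $x_ix_j>0$. A matrix $A$ \emph{conforms} to $\Sigma$ if $\Sigma(\{A\})\subseteq\Sigma$. The sign-pattern condition of \cite{SL}, as stated in \cite[Theorem~4.3]{KKA}, says that $\Sigma(\{A_0,\ldots,A_m\})$ is balanced.

We denote the relative interior of a class $\KC$ by $\KC^\circ$. It is convex and dense in $\KC$, and $\KC^\circ+\KC\subseteq\KC^\circ$.

\begin{lemma}\label{lem:basic}
Let $\KC$ be a class and $\Sigma=\Sigma(\KC)$.
\begin{description}
\item[(i)] $E_{ii}\in\KC$ for every $i\in N$, and $A[C]\in\KC$ for every $A\in\KC$ and $C\subseteq N$.
\item[(ii)] The linear span of $\KC$ consists of all $A\in\Sym^n$ with $A_{ij}=0$ for distinct nonadjacent $i,j$.
\item[(iii)] If $A\in\KC^\circ$, the nodes $i,j$ are adjacent and $sA_{ij}\le0$, then $(ij,s)\in\Sigma$.
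\end{description}
\end{lemma}
\begin{proof}
By closedness, (B) extends to nonnegative diagonal matrices, which gives (i). For adjacent $i,j$, take $A\in\KC$ with $A_{ij}\ne0$. Removing the diagonal from $A[\{i,j\}]$ shows that $e_ie_j^T+e_je_i^T$ lies in the span, which gives (ii). Under the assumptions of (iii), $A-\theta s(e_ie_j^T+e_je_i^T)$ lies in $\KC$ for small $\theta>0$, and this matrix produces the edge $(ij,s)$.
\end{proof}

By (i), a class is the direct sum of its restrictions to the components of $\Sigma$. By Lemma~\ref{lem:dom}, it is exact if and only if each restriction is. We therefore work with connected graphs.

\section{Exactness of scale-invariant classes via signed paths}
\label{sec:main}

In this section, we first express exactness of a class through the nullity of its positive semidefinite members. We then translate this condition into one on signed paths.

\subsection{A nullity criterion}

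\begin{lemma}\label{lem:nullity}
For a class $\KC$ with connected $\Sigma(\KC)$, the following are equivalent.
\begin{description}
\item[(a)] $\KC$ is exact.
\item[(b)] SDP~\eqref{eq:SDP} is exact for $m=3$, all $A_0,\ldots,A_3\in\KC$ and all $b\in\Real^3$.
\item[(c)] Every positive semidefinite matrix in $\KC^\circ$ has nullity at most one.
\end{description}
\end{lemma}
\begin{proof}
Clearly (a) implies (b).

(b) $\Rightarrow$ (c). Suppose that (c) fails. For $A\succeq0$, let $S(A)$ be the union of the supports of the vectors in $\ker A$. Adding $E_{ii}$ with $i\in S(A)$ lowers the nullity by exactly one. Hence $\KC^\circ$ contains positive semidefinite matrices of nullity two. Choose such an $A$ with $|S(A)|$ largest.

We claim that $S(A)=N$. Otherwise there are adjacent nodes $i\in S(A)$ and $j\notin S(A)$. Since $e_j\perp\ker A$, there is a $w$ with $Aw=e_j$. By adding a kernel vector we may assume $w_i=0$. Note that $w_j=w^TAw>0$. For $Q=I+\theta we_i^T$, the matrix
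\[
Q^TAQ=A+\theta(e_ie_j^T+e_je_i^T)+\theta^2w_jE_{ii}
\]
lies in $\KC^\circ$ for small $\theta>0$, by Lemma~\ref{lem:basic}(ii). It is positive semidefinite of nullity two, with kernel $\{u-\theta u_iw:u\in\ker A\}$. Thus $S(Q^TAQ)\supseteq S(A)\cup\{j\}$ for small $\theta$, a contradiction.

Let $u,v$ be a basis of $\ker A$. The vectors $(u_i,v_i)$, $i\in N$, are nonzero and span $\Real^2$. By connectivity, those of some adjacent nodes $i,j$ are linearly independent. So $X=uu^T+vv^T$ satisfies $\inprod{A}{X}=0$, and $X^{\{i,j\}}$ has rank two.

Choose $W_0,\ldots,W_3$ that sum to zero and span the three-dimensional space of symmetric matrices supported on $\{i,j\}\times\{i,j\}$. For small $\theta>0$, the matrices $A_k=A+\theta W_k$ lie in $\KC$. Put $b_k=\inprod{A_k}{X}$. Every feasible solution $Y$ of \eqref{eq:SDP} satisfies
\[
\inprod{A_0}{Y}=4\inprod{A}{Y}-\sum_{k=1}^3\inprod{A_k}{Y}\ge-\sum_{k=1}^3b_k=\inprod{A_0}{X}.
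\]
Hence $X$ is optimal, and every optimal $Y$ has $\inprod{A}{Y}=0$ and $\inprod{W_k}{Y-X}=0$ for all $k$. Then $Y^{\{i,j\}}=X^{\{i,j\}}$ has rank two, so (b) fails.

(c) $\Rightarrow$ (a). Fix $X\in\Sym^n_+$ and a positive definite $A_0\in\KC^\circ$, which exists because $I\in\KC$. Let $A_1,\ldots,A_m\in\KC$ and $\varepsilon>0$. With $b_k=\inprod{A_k}{X}+\varepsilon$, SDP~\eqref{eq:SDP} is strictly feasible and has an optimal solution $Y$. Strong duality gives $\lambda\ge0$ such that $Z=A_0+\sum_k\lambda_kA_k\succeq0$ and $ZY=0$. Since $Z\in\KC^\circ$, (c) yields $Y=xx^T$. This $x$ satisfies $x^TA_kx\le\inprod{A_k}{X}+\varepsilon$ and lies in the fixed compact set $\{x:x^TA_0x\le\inprod{A_0}{X}\}$. By compactness, a single $x$ satisfies $x^TAx\le\inprod{A}{X}$ for all $A\in\KC$, and Lemma~\ref{lem:dom} applies.
\end{proof}

The number three in (b) cannot be lowered, since \eqref{eq:SDP} is always exact for $m\le2$; see \cite{Pataki} and \cite[Corollary~4.7]{KKA}.

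\subsection{Anchored vectors}

Fix a connected signed graph $\Sigma$ and a node $t$. For nonempty $F\subseteq N$, a \emph{$t$--$F$ path} is a path from $t$ whose last node, and no other, lies in $F$. If $t\in F$, the only such path has length zero and sign $1$. If a path $P$ ends at $j$ and $v_j\neq0$, the \emph{value} of $P$ for the vector $v$ is $s(P)\sign(v_j)$.

\begin{definition}
A nonempty set $F\subseteq\supp v$ is an \emph{anchor} of $v\in\Real^n$ if all $t$--$F$ paths have the same value for $v$. The vector $v$ is \emph{anchored} at $t$ if it has an anchor. We define
\[
\MC(\Sigma,t)=\left\{A\in\Sym^n:\begin{array}{l}A\mbox{ conforms to }\Sigma,\\ v^TAv\ge0\mbox{ for every $v$ not anchored at }t\end{array}\right\}.
\]
\end{definition}

Whether $v$ is anchored depends only on the signs $(+,-,0)$ of its entries. The second requirement is therefore a finite list of copositivity conditions on faces of orthants.

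Every $v$ with $v_t\ne0$ has the anchor $\{t\}$. If $\Sigma$ is balanced, each node of $\supp v$ forms an anchor, and $\MC(\Sigma,t)$ is the sign-pattern class. If every pair of nodes is a double edge, no $v$ with $v_t=0$ is anchored, and $\MC(\Sigma,t)$ is the convex class.

\subsection{The largest exact class of a sign pattern}

We can now state the classification.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a connected signed graph on $N$ and let $t\in N$.
\begin{description}
\item[(i)] $\MC(\Sigma,t)$ is a class with aggregate sign pattern $\Sigma$ and terminal $t$.
\item[(ii)] $\MC(\Sigma,t)$ is exact.
\item[(iii)] Every exact class with aggregate sign pattern $\Sigma$ and terminal $t$ is contained in $\MC(\Sigma,t)$.
\end{description}
\end{theorem}
\begin{proof}
Write $\MC=\MC(\Sigma,t)$.

(i) The set $\MC$ is defined by homogeneous linear inequalities, and positive scalings preserve the signs of vectors and matrices. It contains $I$, and it contains $(e_i-se_j)(e_i-se_j)^T$ for each $(ij,s)\in\Sigma$. It contains $\pm E_{tt}$ because vectors that are not anchored vanish at $t$.

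(ii) We verify condition (c) of Lemma~\ref{lem:nullity}, using a kernel vector of minimal support as in \cite{vdH}. Suppose that $A\in\MC^\circ$ is positive semidefinite with nullity at least two. Then $\ker A$ contains a nonzero $v$ with $v_t=0$. Choose one whose support $S$ is minimal under inclusion.

Call an edge $(ij,s)\in\Sigma$ with $i,j\in S$ \emph{good} if $s=\sign(v_iv_j)$. The good edges connect $S$. Indeed, split $S$ into two nonempty parts, and write $v=w+w'$ accordingly. By minimality $w\notin\ker A$, so $w^TAw>0$. From $w^TAv=0$ we obtain $w^TAw'<0$. Hence $A_{ij}v_iv_j<0$ for some $i$ and $j$ in different parts, and this gives a good edge.

Delete the last node of a $t$--$S$ path. The remaining path $P$ avoids $S$ and ends at a node $j$ with a neighbor in $S$. Let $\epsilon\in\{1,-1\}$. Since $(Av)_j=0$, some neighbor $i\in S$ of $j$ satisfies $\epsilon A_{ji}v_i\le0$. By Lemma~\ref{lem:basic}(iii), $(ji,\epsilon\sign v_i)\in\Sigma$.

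Now let $F\subseteq S$ be nonempty. Follow $P$, then this edge, and then a path of good edges until $F$ is first reached. A good edge does not change the value of a path, so we obtain a $t$--$F$ path of value $\epsilon s(P)$. Both choices of $\epsilon$ are possible, so $F$ is not an anchor. Thus $v$ is not anchored. However, $A-\theta I\in\MC$ for small $\theta>0$, and $v^T(A-\theta I)v<0$. This contradicts the definition of $\MC$.

(iii) Let $\KC$ be such a class, and let $A\in\KC$ and $v^TAv<0$. We must find an anchor of $v$, and we may assume $v_t=0$. Choose an inclusion-minimal set $F\subseteq\supp v$ such that the form of $A$ takes a negative value on the cone
\[
\Omega=\{w\in\Real^n:\supp w\subseteq F,\ w_jv_j\ge0\ (j\in F)\}.
\]
We show in three steps that $F$ is an anchor.

\emph{Step 1: a singular matrix on $F$.} This step is a standard argument on copositive matrices; see \cite{CHL}. Let $-\mu<0$ be the minimum of $w^TAw$ over the unit vectors of $\Omega$, attained at $u$, and put $B=(A+\mu I)^F$. By minimality of $F$, $\supp u=F$. Hence $u^F$ is an unconstrained local minimizer of the form of $B$, so $B\succeq0$ and $Bu^F=0$.

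If $\ker B$ had dimension at least two, it would contain a line through $u^F$ that misses the origin. This line would meet the relative boundary of $\Omega$ at a point where the form of $A$ is negative, contrary to minimality. Thus $u^F$ spans $\ker B$, and all proper principal submatrices of $B$ are positive definite.

Fix $i\in F$ and multiply $u$ by a nonzero scalar so that $u_i=1$. The signs of $u$ and $v$ on $F$ agree up to a common factor. It therefore suffices to show that $F$ is an anchor of $u$.

\emph{Step 2: a function that detects the values of paths.} Let $R=N\setminus\{t,i\}$, and consider the open convex set
\[
\OC=\{Z\in\Sym^n: Z^R\succ0,\ u^TZu<0\}.
\]
For $Z\in\OC$, let $h=h(Z)$ be the unique vector with $h_t=0$, $h_i=1$ and $(Zh)^R=0$. Put $f(Z)=(Zh)_t$. Both $h$ and $f$ are continuous on $\OC$. By Lemma~\ref{lem:basic}(i) and Step~1, the matrix
\[
Z_0=A[F]+\mu I[F\setminus\{i\}]+I[N\setminus F]
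\]
lies in $\KC$ and satisfies $Z_0^R\succ0$ and $Z_0u=-\mu e_i$. Hence $Z_0\in\OC$ and $h(Z_0)=u$.

Let $P$ be a $t$--$F$ path with nodes $t=p_0,p_1,\ldots,p_L$ and edge signs $s_1,\ldots,s_L$. By Lemma~\ref{lem:basic}(i), there are matrices $W_l\in\KC$, supported on the rows and columns $p_{l-1},p_l$, with off-diagonal entry $-s_l$. For small $\theta>0$,
\[
Z_\theta=Z_0+\theta(W_1+\cdots+W_L)\in\KC\cap\OC.
\]
The nodes $p_0,\ldots,p_{L-1}$ lie outside $F$. In their rows of $Z_\theta$, the only nonzero off-diagonal entries are therefore the entries $-\theta s_l$ along $P$. For $h=h(Z_\theta)$, the equations in rows $p_1,\ldots,p_{L-1}$ form a tridiagonal system. Its matrix $\Delta$ is a principal submatrix of $Z_\theta^R$, and its right-hand side is $(0,\ldots,0,\theta s_Lh_{p_L})^T$. Cramer's rule gives
\[
f(Z_\theta)=-\theta s_1h_{p_1}=-\frac{\theta^Ls(P)\,h_{p_L}}{\det\Delta},
\]
where $\det\Delta=1$ if $L=1$. We have $\det\Delta>0$, and $h_{p_L}\to u_{p_L}\ne0$ as $\theta\to0$. So for small $\theta$, the sign of $-f(Z_\theta)$ is the value of $P$ for $u$.

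\emph{Step 3: a matrix of nullity two.} Suppose that $F$ is not an anchor of $u$. By Step~2, $f$ takes both signs on $\KC\cap\OC$, and hence on its dense convex subset $\KC^\circ\cap\OC$. Thus $f(Z)=0$ for some $Z\in\KC^\circ\cap\OC$.

The Schur complement of $Z^R$ in $Z$, indexed by $(t,i)$, has the form
\[
\begin{pmatrix}\beta&f(Z)\\ f(Z)&\gamma\end{pmatrix},\qquad
\gamma=\min\{w^TZw:w_t=0,\ w_i=1\}\le u^TZu<0 .
\]
Since $\gamma<0$ and $t$ is a terminal, $Z-\beta E_{tt}-\gamma E_{ii}$ lies in $\KC^\circ$. Its Schur complement is zero, so it is positive semidefinite of nullity two. This contradicts Lemma~\ref{lem:nullity}.
\end{proof}

For an individual QCQP with connected aggregate sign pattern $\Sigma$, the theorem gives a sufficient condition. If $A_0,\ldots,A_m\in\MC(\Sigma,t)$, then the relaxation is exact for every $b$, with or without a constraint fixing $X_{tt}$. No scale-invariant condition covers more data. Indeed, the smallest class containing $A_0,\ldots,A_m$ and $-E_{tt}$ has aggregate sign pattern $\Sigma$. Hence the data lie in some exact class with terminal $t$ if and only if they lie in $\MC(\Sigma,t)$.

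\section{Block-clique structure of exact classes}
\label{sec:local}

We now decompose $\MC(\Sigma,t)$ into local classes and compare them with those of \cite{KKA}. Throughout, $\Sigma$ is connected, and $\Sigma[C]$ denotes the subgraph induced on $C$. We use the fact that a path between two nodes of a block stays in that block.

\subsection{The sign-pattern core and its branches}

The \emph{core} $C_0$ consists of $t$ and all nodes that can be reached from $t$ through edges of balanced blocks. Let $V_1,\ldots,V_{\hat p}$ be the node sets of the components of $\Sigma[N\setminus C_0]$. We call them \emph{branches}.

Since the blocks are arranged in a tree, $\Sigma[C_0]$ is balanced, and each $V_p$ has exactly one neighbor $r_p$ in $C_0$. The edges between $r_p$ and $V_p$ lie in a single unbalanced block $B_p$. Put $C_p=V_p\cup\{r_p\}$. Making each of $C_0,\ldots,C_{\hat p}$ complete produces a block-clique extension of the graph.

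\begin{theorem}\label{thm:core}
With the notation above, the following statements hold.
\begin{description}
\item[(i)] A matrix $A$ conforming to $\Sigma$ lies in $\MC(\Sigma,t)$ if and only if $A^{C_p}\in\MC(\Sigma[C_p],r_p)$ for $p=1,\ldots,\hat p$.
\item[(ii)] The terminals of $\MC(\Sigma,t)$ are exactly the nodes of $C_0$.
\item[(iii)] Let $t\in T\subseteq N$. A class $\KC$ with aggregate sign pattern $\Sigma$ is $T$-exact if and only if $T\subseteq C_0$ and $\KC\subseteq\MC(\Sigma,t)$.
\end{description}
\end{theorem}
\begin{proof}
(i) All paths from $t$ to a node $j\in C_0$ stay in $C_0$, so they have the same sign. Hence $v$ is anchored whenever $v^{C_0}\ne0$.

Suppose that $v^{C_0}=0$ and $F\subseteq\supp v$. The $t$--$F$ paths ending in $V_p$ are precisely the concatenations of a $t$--$r_p$ path in $C_0$ with an $r_p$--$(F\cap V_p)$ path in $C_p$. The first part always has the same sign. Therefore $v$ is anchored at $t$ if and only if some $v^{C_p}$ is anchored at $r_p$ in $\Sigma[C_p]$. Since $v^TAv=\sum_p(v^{V_p})^TA^{V_p}v^{V_p}$, and the zero vector is not anchored, (i) follows.

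(ii) A node $j$ is a terminal if and only if every $v$ with $v_j\ne0$ is anchored. We have just shown this for $j\in C_0$. Let $j\in V_p$. A path from $t$ to $j$ meets $B_p$ in a subpath from $r_p$ to some node $c\ne r_p$.

The block $B_p$ contains $r_p$--$c$ paths of both signs. This is clear if $B_p$ has two nodes, since it is then a double edge. Otherwise, Menger's theorem gives two disjoint paths from $\{r_p,c\}$ to a negative cycle of $B_p$, and the two arcs of the cycle between their ends have opposite signs. Replacing the subpath, we obtain $t$--$j$ paths of both signs. So $e_j$ is not anchored.

(iii) The class $\KC_T$ in \eqref{eq:KT} has aggregate sign pattern $\Sigma$ and terminal $t$. By Theorem~\ref{thm:main}, it is exact if and only if it is contained in $\MC(\Sigma,t)$. Now apply (ii).
\end{proof}

Every exact class with a terminal thus fits the local-to-global theorem \cite[Theorem~3.2]{KKA}. The clique $C_0$ carries a sign-pattern sub-QCQP, and each other clique carries an exact sub-QCQP with one fixed diagonal entry. In particular, the restriction noted in \cite[Remark~4.2]{KKA} cannot be removed by any scale-invariant strengthening of convexity.

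\begin{corollary}\label{cor:two}
Let $\KC$ be a class whose aggregate sign pattern $\Sigma$ is connected and has no cut node, and let $|T|\ge2$. Then $\KC$ is $T$-exact if and only if $\Sigma$ is balanced.
\end{corollary}
\begin{proof}
Take $t\in T$. If $\Sigma$ is balanced, then $C_0=N$ and $\MC(\Sigma,t)$ contains all conforming matrices. Otherwise $C_0=\{t\}$. In both cases Theorem~\ref{thm:core}(iii) gives the claim.
\end{proof}

\subsection{Sub-QCQPs characterized by an orthant condition}

It remains to describe the branches. We fix $p$ and write $V,C,r,B$ for $V_p,C_p,r_p,B_p$. The description is especially simple under the following condition.
\begin{description}
\item[(C)] The node $r$ is adjacent to every other node of the block $B$.
\end{description}
Condition (C) holds for every branch of a block-clique graph. It also holds if $t$ is adjacent to all other nodes, that is, if every variable may occur in a linear term.

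\begin{theorem}\label{thm:branch}
Assume (C). Let $A$ conform to $\Sigma$, and put $M=A^V$.
\begin{description}
\item[(i)] If $B$ has a double edge at $r$, then $A^C\in\MC(\Sigma[C],r)$ if and only if $M\succeq0$.
\item[(ii)] Otherwise, let $\sigma_j$ be the sign of the edge $rj$ of $B$. Let $J$ be the set of ends of those edges $(jl,s)$ of $B$ with $j,l\ne r$ and $s\ne\sigma_j\sigma_l$. Then $|J|\ge2$, and $A^C\in\MC(\Sigma[C],r)$ if and only if every $y\in\Real^V$ satisfies
\begin{equation}\label{eq:orthant}
y^TMy<0\ \Longrightarrow\ \sigma_jy_j\ (j\in J)\mbox{ are all positive or all negative}.
\end{equation}
\item[(iii)] In case (ii), suppose that $\bar y^TM\bar y<0$. Then \eqref{eq:orthant} holds for every $y$ if and only if it holds for $\bar y$ and $M^{V\setminus\{j\}}\succeq0$ for every $j\in J$.
\end{description}
\end{theorem}
\begin{proof}
For (i) and (ii), we determine which vectors $v\in\Real^C$ with $v_r=0$ are anchored at $r$.

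(i) Let $rj$ be a double edge and $\emptyset\ne F\subseteq V$. Since $V$ is connected, it contains a $j$--$F$ path. This path can be preceded by either of the two edges $rj$, so $F$ is not an anchor. Hence no such $v$ is anchored.

(ii) Replacing $x_j$ by $\sigma_jx_j$ changes the signs of edges and of vector entries in a way that preserves the values of paths from $r$. So we may assume that all $\sigma_j=1$. Then $J$ is the set of ends of the negative edges of $B$. There is such an edge because $B$ is unbalanced, and hence $|J|\ge2$.

An $r$--$J$ path stays in $B$ and has only one node in $J$, so it uses no negative edge. Thus $J$ is an anchor of $v$ if $v^J>0$ or $v^J<0$.

Conversely, let $F\subseteq V$ be an anchor of $v$, and let $(jl,-1)$ be an edge of $B$. Suppose that $\{j,l\}\not\subseteq F$. Take a shortest path $P$ in $V$ from $\{j,l\}$ to $F$, say starting at $l$. Then $j$ lies neither on $P$ nor in $F$. We can reach $l$ from $r$ directly, or through $j$ and the negative edge. Continuing along $P$ gives two $r$--$F$ paths with opposite values, a contradiction. Hence $J\subseteq F$. The single edges $rj$ $(j\in J)$ are then $r$--$F$ paths, and equality of their values means $v^J>0$ or $v^J<0$.

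(iii) Necessity is immediate. For sufficiency, interlacing shows that $M$ has exactly one negative eigenvalue. Hence $\{y:y^TMy<0\}=\Gamma\cup(-\Gamma)$ for a convex set $\Gamma$ containing $\bar y$. For $j\in J$, the coordinate $y_j$ does not vanish on $\Gamma$, because $M^{V\setminus\{j\}}\succeq0$. So it has the sign of $\bar y_j$ throughout $\Gamma$.
\end{proof}

We call \eqref{eq:orthant} the \emph{orthant condition}. By Theorems~\ref{thm:core} and~\ref{thm:branch}, adding it to the convex and sign-pattern conditions completes the list of local classes on block-clique graphs. For a single clique, put $t=n$ and $x=(y,1)$, so that a data matrix represents a function $y^TMy+2a^Ty+c$.

\begin{corollary}\label{cor:dense}
Each of the following conditions defines an exact class with terminal $n$.
\begin{description}
\item[(I)] $M\succeq0$.
\item[(II)] $a\le0$, and $M_{ij}\le0$ for all $i\ne j$.
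\item[(III)] For a fixed $J\subseteq\{1,\ldots,n-1\}$ with $|J|\ge2$: $a\le0$, $M_{ij}\le0$ for all $i\ne j$ with $\{i,j\}\not\subseteq J$, and $y^TMy<0$ only if $y^J>0$ or $y^J<0$.
\end{description}
Up to sign changes of the variables, every exact class with terminal $n$ and a complete underlying graph is contained in one of them.
\end{corollary}
\begin{proof}
A complete graph is a single block. If it is balanced, sign changes make all its edges positive \cite{Harary}, and $\MC(\Sigma,n)$ is given by (II). Otherwise Theorem~\ref{thm:branch} applies with $r=n$ and gives containment in (I) or (III). Conversely, (I), (II) and (III) equal $\MC(\Sigma,n)$, where $\Sigma$ has all positive edges and, respectively, all negative edges, none, or those inside $J$. Theorem~\ref{thm:main} now gives both assertions.
\end{proof}

\subsection{Complexity of recognition}

The block-clique assumption of \cite{KKA} also has a computational role.

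\begin{theorem}\label{thm:complexity}
Given rational matrices $A_0,\ldots,A_m$ with connected aggregate sign pattern $\Sigma$ and a node $t$, consider the problem of deciding whether they all lie in $\MC(\Sigma,t)$.
\begin{description}
\item[(i)] The problem is solvable in polynomial time if the underlying graph is a block-clique graph, or if $t$ is adjacent to all other nodes.
\item[(ii)] The problem is coNP-hard in general.
\end{description}
\end{theorem}
\begin{proof}
(i) The core, the branches and the sets $J$ are found by graph search. Symmetric Gaussian elimination decides whether a rational matrix is positive semidefinite and, if it is not, produces a vector with negative value. Theorems~\ref{thm:core}(i) and~\ref{thm:branch} require $O(n)$ such tests for each data matrix.

(ii) We reduce from the NP-complete problem \emph{exact cover by 3-sets} \cite{GJ}. It asks whether a family $\TC$ of three-element subsets of $\{1,\ldots,L\}$ contains a partition of that set. We may assume that $\TC$ covers the set.

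Introduce nodes $t,z,h$, a node $c_\tau$ for each $\tau\in\TC$, and a \emph{leaf} $(\tau,l)$ for each $l\in\tau\in\TC$. Layer $l$ consists of the leaves $(\tau,l)$, while layers $0$ and $L+1$ are $\{t\}$ and $\{z\}$. The graph $\Sigma$ has positive edges between all nodes of consecutive layers, positive \emph{tree edges} joining each $c_\tau$ to $h$ and to its three leaves, and one negative edge $zh$.

Let $A_1=\sum_{(ij,s)\in\Sigma}(e_i-se_j)(e_i-se_j)^T$. This matrix has sign pattern $\Sigma$ and lies in $\MC(\Sigma,t)$. Let $A_0$ have entry $-1$ on each tree edge. Its diagonal entries are $1$ at the leaves, $L+3$ at the nodes $c_\tau$, and $|\TC|/L-\kappa$ at $h$, where
\[
\kappa=\frac1{L+3}+\frac1{L(L+2)(L+3)} .
\]
All other entries of $A_0$ are zero. Note that $A_0^{N\setminus\{t,z,h\}}\succ0$.

We claim that $A_0\notin\MC(\Sigma,t)$ if and only if
\begin{equation}\label{eq:path}
A_0^{N\setminus P}\not\succeq0\quad\mbox{for some $t$--$z$ path $P$ avoiding $h$}.
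\end{equation}
Given such a $P$, let $S$ be the component of $h$ in the tree after the nodes of $P$ are deleted. Then $A_0^S\not\succeq0$. Since the off-diagonal entries are nonpositive, $v^TA_0v<0$ for some $v$ that is positive on $S$ and zero elsewhere. Let $\emptyset\ne F\subseteq S$. The positive edges form a connected graph, so some $t$--$F$ path has value $1$. Following $P$, the edge $zh$ and tree edges in $S$ gives one of value $-1$. Thus $v$ is not anchored.

Conversely, suppose that \eqref{eq:path} fails and $v^TA_0v<0$. Since the off-diagonal entries are nonpositive, the form of $A_0$ is negative at the positive part or at the negative part of $v$. Let $F$ be the support of that part. Then $h\in F$, and $F$ meets every $t$--$z$ path avoiding $h$. So no $t$--$F$ path uses $zh$, and $F$ is an anchor. This proves the claim.

Let $k_\tau$ be the number of leaves of $\tau$ on $P$. The Schur complement of $A_0^{N\setminus P}$ onto the node $h$ equals $\sum_\tau\ell_\tau-\kappa$. Here $\ell_\tau=1/L$ if $c_\tau\in P$, and otherwise
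\[
\ell_\tau=\frac1L-\frac1{L+k_\tau}=\frac{k_\tau}{L(L+3)}+\frac{k_\tau(3-k_\tau)}{L(L+k_\tau)(L+3)} .
\]
Thus \eqref{eq:path} asks for a path with $\sum_\tau\ell_\tau<\kappa$. Since $1/L>\kappa$, such a path avoids all $c_\tau$. It then meets every layer, so $\sum_\tau k_\tau\ge L$. By the displayed formula, $\sum_\tau\ell_\tau<\kappa$ holds exactly when $\sum_\tau k_\tau=L$ and every $k_\tau$ is $0$ or $3$. A path with these properties exists if and only if $\TC$ contains an exact cover.
\end{proof}

\section{Examples}
\label{sec:examples}

The first two examples give exact classes outside those of \cite{KKA}. The third shows why a terminal is assumed. For $d\ge2$, we use the form
\[
g(y)=(d-1)\|y\|^2-(y_1+\cdots+y_d)^2\qquad(y\in\Real^d).
\]
It equals $-d$ at the all-ones vector $\mathbf 1$. Unless $y>0$ or $y<0$, the number $|y_1+\cdots+y_d|$ is at most a sum of $d-1$ of the numbers $|y_i|$, and then $g(y)\ge0$ by the Cauchy--Schwarz inequality.

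\begin{example}
We begin with a dense class. Consider the minimization of $f_0(y)$ subject to $f_k(y)\le b_k$ $(k=1,\ldots,m)$, where
\[
f_k(y)=y^TQ_ky+g(D_ky)+2a_k^Ty\qquad(k=0,\ldots,m).
\]
Here $Q_k\succeq0$, $a_k\le0$, and $D_k$ is diagonal and nonnegative. Each $f_k$ satisfies condition (III) of Corollary~\ref{cor:dense} with $J=\{1,\ldots,d\}$. Hence the SDP relaxation is exact for every $m$ and $b$.

Take, for instance, $a_0<0$, $f_1=g$ and $f_2(y)=(y_1+\cdots+y_d)^2$, together with any number of further constraints. The sparsity graph is then one clique, $f_1$ is nonconvex, and every product $y_iy_j$ with $i\ne j$ occurs with both signs. By Theorem~\ref{thm:core}, this problem can be attached through its homogenizing variable to any node of a sign-pattern QCQP.
\end{example}

\begin{example}
When (C) fails, a branch may have many negative eigenvalues. Partition $N$ into $L_0=\{t\}$ and sets $L_1,\ldots,L_q$ of size $d$, where $q\ge2$. Let $\Sigma$ have all positive edges inside each $L_{l-1}\cup L_l$, and also all negative edges inside $L_q$. The graph is chordal and unbalanced, and consecutive maximal cliques share $d$ nodes. It has no cut node, so its only block-clique extension is complete.

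No $t$--$L_l$ path uses a negative edge. Hence $L_l$ is an anchor of $v$ whenever $v^{L_l}>0$ or $v^{L_l}<0$. It follows that $\MC(\Sigma,t)$ contains the matrix of every form
\[
x^TQx+\sum_{l=1}^q g(D_lx^{L_l}),
\]
where $Q\succeq0$ conforms to $\Sigma$ and the $D_l$ are diagonal and nonnegative. Such a form can have $q$ negative eigenvalues. Every QCQP built from these forms has an exact SDP relaxation.
\end{example}

\begin{example}\label{ex:noterminal}
Without a terminal, exactness is not determined by signs. Let $n=3$ and $\alpha>1$. Let $\KC_\alpha$ consist of the sums of three matrices $W$, one supported on each pair $\{i,j\}$, with
\[
W_{ii}\ge0,\qquad W_{jj}\ge0,\qquad |W_{ij}|\le\alpha\sqrt{W_{ii}W_{jj}} .
\]
All these classes have the same aggregate sign pattern. They also have the same vectors at which some member is negative, namely those with at least two nonzero entries. Nevertheless, $\KC_\alpha$ is exact if and only if $\alpha\le2$.

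To see this, note that matrices in $\KC_\alpha^\circ$ have positive diagonals, and that $\KC_\alpha$ is invariant under sign changes of the variables. By Lemma~\ref{lem:nullity}, it is therefore exact if and only if $\mathbf 1\mathbf 1^T\notin\KC_\alpha^\circ$. If $\alpha>2$, then $\mathbf 1\mathbf 1^T$ is the sum of three blocks with $W_{ii}=W_{jj}=1/2$ and $W_{ij}=1$. These satisfy the inequalities strictly, so $\mathbf 1\mathbf 1^T$ is an interior point. If $\alpha\le2$, the functional $\tr A-A_{12}-A_{13}-A_{23}$ is nonnegative on $\KC_\alpha$, positive at $I$ and zero at $\mathbf 1\mathbf 1^T$. So $\mathbf 1\mathbf 1^T$ is not an interior point.
\end{example}

\section{Concluding remarks}
\label{sec:conclusion}

We have determined all exact scale-invariant classes with a connected sparsity graph and a terminal. Convexity and the sign-pattern condition are the two extreme members of one family $\MC(\Sigma,t)$, which has one member for each rooted sign pattern. On block-clique graphs, the local classes of \cite{KKA} together with the orthant condition generate the whole family. On other graphs there are further members, and recognizing them is hard.

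Two cases lie outside the classification. One is that of purely homogeneous classes without a terminal, where Example~\ref{ex:noterminal} shows that magnitudes must enter any answer. The other is that of conditions which are not scale-invariant classes, such as those limiting the number of independent constraints.

It would also be of interest to find the analogue of $\MC(\Sigma,t)$ for complex QCQPs, in which the signs of paths would be replaced by phases.

\end{document}
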